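# Which Exponential Family Langevin Dynamics Are Langevin? Gibbs Laws at Arbitrarily Low Temperature for Noisy Sign-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential Family Langevin Dynamics (EFLD), introduced by Banerjee et al. (2022), replaces the Gaussian noise of stochastic gradient Langevin dynamics (SGLD) by a draw from an exponential family. We ask whether EFLD keeps the property that makes Langevin dynamics useful on non-convex problems: a long-run law close to the Gibbs distribution. For Morse losses on a torus, we prove three results. First, for noisy Sign-SGD and every other symmetric quantized family, the stationary law is within $O(\eta+\beta^{3/2}/b)$ of the Gibbs distribution in total variation. Here $\eta$ is the effective step size, $\beta$ the inverse temperature and $b$ the batch size. With full batches the error is $O(\eta)$ *uniformly in $\beta$*, although mixing may take time exponential in $\beta$. Second, symmetry is necessary, and the logistic rule is the only stochastic sign rule that always selects global minimizers. Third, the Gaussian member of EFLD has no such guarantee. At any small fixed step size, cooling can drive it away from a unique global minimizer that noisy Sign-SGD finds with the same parameters.

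## 1 Introduction

Langevin algorithms are among the few gradient methods with global guarantees for non-convex learning (Raginsky et al., 2017; Xu et al., 2018; Naldi et al., 2026). The guarantees rest on the Gibbs distribution $\propto e^{-\beta L}$, which is stationary for the Langevin diffusion and concentrates on the global minimizers of $L$ as $\beta$ grows. Separately, communication constraints have motivated randomized updates with one or a few bits per coordinate (Chen et al., 2020; Jin et al., 2020). Banerjee et al. (2022) placed both kinds of algorithm in one class, EFLD. They proved generalization bounds for the class, and convergence to first-order stationary points for SGLD and noisy Sign-SGD.

These results do not say which minimizers EFLD prefers. The available tools, reviewed in Appendix A, also fall short. A diffusion approximation needs the gradient to be small compared with the noise scale, which excludes the regime where noisy Sign-SGD resembles Sign-SGD. Standard bias bounds pass through a mixing rate or a functional inequality, and these deteriorate exponentially in $\beta$ once the loss has two wells. Large deviation methods (Azizian et al., 2024) identify exponents, but not the relative weights of equally deep wells. In this paper, we determine the stationary law of symmetric quantized EFLD with (a) small relative error at every point, (b) no dependence on a mixing time, and (c) a step size condition that does not involve the temperature.

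In Section 2, we develop a comparison method for Markov chains that nearly satisfy detailed balance. It controls the violation of detailed balance along *rare* transitions between wells by the violation along *typical* descents.

In Section 3, we apply the method to EFLD. For a symmetric family, the violation in one step is the error of the trapezoidal rule. When steps are bounded, its sum along a descent is $O(\eta)$ at every temperature. This gives our main result, Theorem 1.

In Section 4, we show that the choice of noise matters. Asymmetric families and non-logistic sign rules can select a suboptimal well. So can Gaussian noise at a fixed step size.

## 2 Stationary Laws under Approximate Detailed Balance

Let $(W_t)$ be an irreducible Markov chain on a finite set $\mathbb X$, with kernel $P$ and stationary law $\pi$. Assume that $P(x,y)>0$ if and only if $P(y,x)>0$. Let $\mu$ be a positive probability vector, our guess for $\pi$. Define the *defect* and its partial sums by

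$$
\sigma(x,y)=\log\frac{\mu(x)P(x,y)}{\mu(y)P(y,x)},\qquad D_k=\sum_{t<k}\sigma(W_t,W_{t+1}),\qquad D_k^*=\max_{j\le k}|D_j| .
$$

We want to show that $r=\pi/\mu$ is nearly constant. Appendix B contains the proofs for this section.

### 2.1 Comparison along Typical Paths

**Proposition 1.** *For every almost surely finite stopping time $T$ and every $x$,*

$$
|r(x)-\mathbb E_x r(W_T)|\le (\max r)\ \mathbb E_x\big[e^{D_T^*}-1\big].
$$

**Remark 2.1.** Taking $T$ to be a mixing time would compare $r$ at all points, but the defect would then accumulate for exponentially many steps. We use Proposition 1 only over short times. ∎

### 2.2 Comparison across Barriers

Let $\mathcal C\subseteq\mathbb X$ be partitioned into nonempty sets $A$ and $B$, and let $\tau=\min\{t\ge0:W_t\in\mathcal C\}$. A *transition path* from $A$ to $B$ is a path $(x_0,\dots,x_k)$ with $x_0\in A$, $x_k\in B$ and $x_1,\dots,x_{k-1}\notin\mathcal C$. Its weight is $\mu(x_0)\prod_{t<k}P(x_t,x_{t+1})$. The *flux* $F_\mu(A,B)>0$ is the total weight of these paths. Define $F_\pi$ in the same way, with $\pi$ in place of $\mu$.

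**Lemma 1.** *Let $\varepsilon_1=\max_x\mathbb E_x[e^{D_\tau^*}-1]$. Then $F_\pi(A,B)=F_\pi(B,A)$, and*

$$
(1-4\varepsilon_1)\,F_\mu(B,A)\le e^{\max|\sigma|}(1+2\varepsilon_1)\,F_\mu(A,B).
$$

**Remark 2.2.** The fluxes may be exponentially small, yet $\varepsilon_1$ involves only the unconditioned chain. The reason is that a transition path is covered, up to one edge, by two pieces. One is typical for the chain, and the other is typical when read backwards. ∎

## 3 Gibbs Laws for Exponential Family Langevin Dynamics

### 3.1 The Temperature of EFLD

Parameters lie on the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. The sample $S=(z_1,\dots,z_n)$ is fixed, and $L(w)=\frac1n\sum_i\ell(w,z_i)$. For a base distribution $\nu$ on $\mathbb R$, put

$$
\psi_0(u)=\log\int e^{u\xi}\,\nu(d\xi),\qquad \psi(\theta)=\sum_{j=1}^p\psi_0(\theta_j),\qquad q_\theta(d\xi)=e^{\langle\xi,\theta\rangle-\psi(\theta)}\,\nu^{\otimes p}(d\xi).
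$$

EFLD with step length $\rho$ and scaling $\alpha$ draws a fresh uniform mini-batch $B_t$ of size $b$ and updates

$$
W_t=W_{t-1}-\rho\,\xi_t,\qquad \xi_t\sim q_{\theta_t},\qquad \theta_t=\frac1{\alpha b}\sum_{i\in B_t}\nabla\ell(W_{t-1},z_i). \tag{1}
$$

We define the *effective step size* and the *inverse temperature* by

$$
\eta=\frac\rho\alpha,\qquad \beta=\frac2{\rho\alpha},\qquad\text{so that}\qquad \rho^2=\frac{2\eta}\beta,\qquad \frac1{\alpha^2}=\frac{\eta\beta}2 . \tag{2}
$$

**Example 3.1 (Gaussian).** For $\nu=\mathcal N(0,1)$ and full batches, (1) is the usual Langevin update $W_t=W_{t-1}-\eta\nabla L(W_{t-1})+\mathcal N(0,\frac{2\eta}\beta I)$. ∎

**Example 3.2 (Noisy Sign-SGD).** For $\nu$ uniform on $\{-1,1\}$, a coordinate with gradient $g$ takes $\xi=1$ with probability $1/(1+e^{-2g/\alpha})$. If $\eta$ is fixed and $\beta\to\infty$, then $\alpha\to0$, and the rule approaches that of ordinary Sign-SGD. ∎

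We call the family *quantized* if $\nu$ has mean zero and its support is a finite set of integers with greatest common divisor one. We call it *symmetric* if $\nu(\xi)=\nu(-\xi)$.

For a symmetric quantized family we take $1/\rho$ to be an integer, and let $\mathbb X$ be the set of points reachable from the initial point $w_0$. Modulo $\mathbb Z^p$, this set lies between the grids $w_0+2\rho\mathbb Z^p$ and $w_0+\rho\mathbb Z^p$. The chain is irreducible on $\mathbb X$, so the empirical distribution of its iterates converges to a unique stationary law $\pi$. We compare $\pi$ with two distributions on $\mathbb X$:

$$
\gamma_\beta(w)\propto e^{-\beta L(w)},\qquad \mu(w)\propto e^{-\beta L(w)+\psi(\nabla L(w)/\alpha)} . \tag{3}
$$

**Proposition 2.** *Consider a symmetric quantized family with full batches, with $\rho$ small enough that distinct steps lead to distinct points. For $y=x-\rho\xi$, the defect relative to $\mu$ is*

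$$
\sigma(x,y)=\beta\Big[\Big\langle \rho\xi,\frac{\nabla L(x)+\nabla L(y)}2\Big\rangle-\big(L(x)-L(y)\big)\Big].
$$

**Remark 3.1.** The bracket is $O(\rho^3)$ however large $\nabla L/\alpha$ is. It vanishes where $L$ is quadratic, a fact known for related chains (Peretto, 1984; Zhang et al., 2022). ∎

### 3.2 The Stationary Law

Let $d(w)$ be the distance from $w$ to the set of critical points of $L$.

**Assumption 1.** For some $K\ge1$: (a) $L$ is $C^4$, its derivatives of orders one to four have operator norm at most $K$, and $\|\nabla\ell(w,z_i)\|\le K$; (b) $L$ has at most $K$ critical points, and $\|\nabla L(w)\|\ge d(w)/K$.

If the individual losses are $C^4$ and $L$ is a Morse function, the assumption holds for some $K$. Saddle points and multiple global minimizers are allowed.

**Theorem 1.** *Consider a symmetric quantized family under Assumption 1. There are $C,\varepsilon_0>0$, depending only on $\nu$, $p$ and $K$, with the following property. Suppose $\beta\ge1$ and*

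$$
\varepsilon:=\eta+\frac{\beta^{3/2}}b\le\varepsilon_0,
$$

*where the second term is omitted for full batches. Then*

$$
\max_{w\in\mathbb X}\Big|\frac{\pi(w)}{\mu(w)}-1\Big|\le C\varepsilon,\qquad \mathrm{TV}(\pi,\gamma_\beta)\le C\varepsilon,\qquad \mathbb E_\pi L-\min_{\mathbb T^p}L\le\frac C\beta .
$$

**Remark 3.2.** With full batches, one fixed $\eta$ serves for all $\beta\ge1$. The excess loss then tends to zero on cooling, with no residual term in $\eta$. On a loss with several wells, bounds based on a spectral gap or a log-Sobolev inequality require $\eta$ to be exponentially small in $\beta$. ∎

**Remark 3.3.** If $\alpha$ is fixed and $\rho\to0$, full batches give $\pi/\mu=1+O(\rho)$ uniformly. This identifies the large deviation rate $2(L-\min L)/\alpha$ and also the prefactor. For noisy Sign-SGD the prefactor is $\prod_j\cosh(\partial_jL/\alpha)$. ∎

**Remark 3.4.** For $\ell\in[0,1]$, a Gibbs sample has expected generalization error at most $\beta/(2n)$ (see Xu and Raginsky, 2017). If Assumption 1 holds for every $S$, a sample from $\pi$ therefore has expected generalization error at most $\beta/(2n)+2C\varepsilon$. ∎

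**Remark 3.5.** Theorem 1 concerns the stationary law and does not bound the time needed to reach it. We do not track how $C$ depends on $p$ and $K$. ∎

### 3.3 Proof Sketch of Theorem 1

We take $\mathcal C$ to be the points within $O(\beta^{-1/2})$ of a critical point, and divide it into boundedly many *cores*. The complete proof is in Appendix C.

**Bounding the defect of a descent.** One step has defect $O(\beta\rho^3)=O(\eta\rho)$, which is $O(\eta)$ per unit length. A Lyapunov function shows that the drift covers a bounded expected distance before $\mathcal C$ is reached. The diffusive part of the motion contributes a martingale, because $\nu$ is symmetric. Hence $D_\tau^*$ is of order $\varepsilon$.

**Comparing points of one core.** Over $1/\eta$ steps, the chain is comparable to a free random walk. By Proposition 1, if $r$ is near its maximum at one point of a core, then it is near its maximum on the whole core.

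**Comparing different cores.** Let $A$ be the union of the cores where $r$ is near its maximum, and let $B=\mathcal C\setminus A$. The $\pi$-fluxes between $A$ and $B$ balance exactly, and the $\mu$-fluxes balance up to $1+O(\varepsilon)$. So $r$ cannot be appreciably smaller on $B$.

## 4 Noise Models That Miss the Global Minimizer

Our counterexamples use full batches and $p=1$. Adding separable coordinates extends them to any dimension. The proofs are in Appendix D.

### 4.1 Asymmetric Families and Other Sign Rules

A *quantizer* is a family of laws $Q_g$ on a fixed finite set of integers, continuous in $g$ on an open interval around zero. We require that each $Q_g$ charge both positive and negative values, and that its mean have the sign of $g$. The update is $w\mapsto w-\rho\xi$ with $\xi\sim Q_{L'(w)}$. For $g\ne0$, let $\kappa(g)$ be the unique nonzero root of $\mathbb E_{Q_g}e^{-\kappa\xi}=1$.

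**Theorem 2.** *Suppose $\kappa(g)/g$ is not constant. Then there are a smooth Morse loss on $\mathbb T$ with a unique global minimizer, a neighborhood $A$ of that minimizer, and $c>0$, such that for all small $\rho$ every stationary law satisfies $\pi(A)\le e^{-c/\rho}$.*

Say that a rule *selects global minimizers* if $\mathbb E_\pi L\to\min L$ as $\rho=1/N\to0$, for every smooth Morse loss with partial derivatives in the domain of the rule.

**Corollary 1.** *(a) Quantized EFLD with fixed $\alpha$ selects global minimizers if and only if $\nu$ is symmetric. (b) A quantizer on $\{-1,1\}$, applied independently to each coordinate, selects global minimizers if and only if $Q_g(1)=1/(1+e^{-2g/\alpha})$ for some $\alpha>0$.*

**Remark 4.1.** At a fixed noise scale, part (b) rules out taking the sign after adding Gaussian noise (Chen et al., 2020). It also rules out $Q_g(1)=\frac12(1+g/g_{\max})$ (Jin et al., 2020), even though the mean of that update is exactly proportional to the gradient. ∎

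### 4.2 Gaussian Noise

For small $u\ge0$, consider

$$
L_u(w)=\sin^2(2\pi w)\big(1+\tfrac12\cos2\pi w\big)-u\cos2\pi w .
$$

These losses satisfy Assumption 1 with a common $K$. Their local minimizers are $0$ and $\frac12$, with values $-u$ and $u$.

**Theorem 3.** *For every sufficiently small $\eta$ and every $u\in[0,\eta^2]$, there is a neighborhood $A$ of $0$ such that the stationary law of Example 3.1 on $L_u$ satisfies $\pi(A)\le e^{-\beta\eta^2}$ for all large $\beta$.*

**Remark 4.2.** For $u=0$, the Gaussian chain loses one of two global minimizers, although Gibbs gives both a positive limiting weight. For $u=\eta^2$, it loses the unique global minimizer, and its total variation distance from Gibbs tends to one. By Theorem 1, noisy Sign-SGD with the same loss and the same $(\eta,\beta)$ has $\pi(A)\to1$. The difference is that Gaussian steps on a slope keep length $\eta|L'|$ under cooling, whereas sign steps shrink like $\sqrt{2\eta/\beta}$. ∎

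## 5 Conclusions

Among quantized families, EFLD inherits the global behavior of Langevin dynamics exactly when the base distribution is symmetric. Its temperature is then $\rho\alpha/2$, and its full-batch bias is $O(\eta)$ uniformly as the temperature falls. Gaussian Langevin dynamics lacks this uniformity, so one-bit updates can be the more faithful discretization. Explicit dependence on the dimension and an extension to unbounded domains remain open.

## References

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Banerjee, A., Chen, T., Li, X., and Zhou, Y. (2022). Stability based generalization bounds for exponential family Langevin dynamics. arXiv:2201.03064.

Bou-Rabee, N. and Vanden-Eijnden, E. (2018). Continuous-time random walks for the numerical solution of stochastic differential equations. *Memoirs of the AMS*.

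Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. (2020). Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd edition. Springer.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.

Iguchi, Y., Livingstone, S., Nüsken, N., Vasdekis, G., and Zhang, R.-Y. (2024). Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: An unadjusted Barker algorithm. arXiv preprint.

Jin, R., Huang, Y., He, X., Dai, H., and Wu, T. (2020). Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv preprint.

Kifer, Y. (1990). A discrete-time version of the Wentzell–Freidlin theory. *Annals of Probability*.

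Lebowitz, J. L. and Spohn, H. (1999). A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics. *Journal of Statistical Physics*.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: Combining robustness and efficiency in gradient-based MCMC. *JRSS B*.

Metzner, P., Schütte, C., and Vanden-Eijnden, E. (2009). Transition path theory for Markov jump processes. *Multiscale Modeling & Simulation*.

Naldi, E., Rando, M., Rosasco, L., and Villa, S. (2026). Langevin for nonconvex optimization: Exact, inexact and zeroth-order. arXiv:2607.22353.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*.

Peretto, P. (1984). Collective properties of neural networks: A statistical physics approach. *Biological Cybernetics*.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*.

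Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

Xu, P., Chen, J., Zou, D., and Gu, Q. (2018). Global convergence of Langevin dynamics based algorithms for nonconvex optimization. *NeurIPS*.

Zhang, R., Liu, X., and Liu, Q. (2022). A Langevin-like sampler for discrete distributions. *ICML*.

## Appendix A Related Work

**Discretized Langevin dynamics.** Raginsky et al. (2017), Xu et al. (2018), Vempala and Wibisono (2019) and Naldi et al. (2026) analyze the Gaussian scheme. They work on $\mathbb R^p$, need no Morse condition and give finite-time guarantees, so they are more general than Theorem 1 in these respects. Their error bounds involve a mixing rate or a functional inequality. Theorem 3 shows that no analysis of the Gaussian scheme can give a small total variation bias uniformly in $\beta$.

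**Gradient-tilted walks.** The logistic sign rule is a two-point version of the Barker proposal (Livingstone and Zanella, 2022). Iguchi et al. (2024) study that proposal without Metropolis correction, and prove accuracy as the step size vanishes for a fixed target. Bou-Rabee and Vanden-Eijnden (2018) use exponentially tilted jump rates to discretize diffusions in space. Peretto (1984) and Zhang et al. (2022) obtain exact reversibility for quadratic energies, with a normalizing factor like the one in (3). Proposition 2 is a calculation of the same kind. Our contribution is the temperature-uniform control of the resulting non-reversible chain on a landscape with several wells.

**Large deviations and perturbation theory.** Freidlin and Wentzell (2012) and Kifer (1990) describe small-noise invariant laws on the exponential scale, and Azizian et al. (2024) do so for SGD. That theory shows that noise can favor a non-global minimizer, and our counterexamples follow its ideas. O'Cinneide (1993) bounds the relative error of a stationary law by a multiple of the entrywise relative perturbation times the number of states. Here that product has order $\eta\rho^{1-p}$, which suffices only for $p=1$. Section 2 uses path reversal, as in Lebowitz and Spohn (1999), and the committor function of transition path theory (Metzner et al., 2009).

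## Appendix B Proofs for Approximate Detailed Balance (Section 2)

**Proof of Proposition 1.** Stationarity gives

$$
r(x)\mu(x)=\sum_yr(y)\mu(y)P(y,x)=\mu(x)\sum_yP(x,y)e^{-\sigma(x,y)}r(y).
$$

Thus $e^{-D_t}r(W_t)$ is a martingale. We may assume $\mathbb E_xe^{D_T^*}<\infty$. Optional stopping and dominated convergence give $r(x)=\mathbb E_x[e^{-D_T}r(W_T)]$. Finally, $|e^{-D_T}-1|\le e^{D_T^*}-1$. ∎

**Proof of Lemma 1.** The restriction of $\pi$ to $\mathcal C$ is invariant for the chain watched only on $\mathcal C$. This gives $F_\pi(A,B)=F_\pi(B,A)$.

Let $h(x)=\mathbb P_x(W_\tau\in B)$, so that $h=0$ on $A$ and $h=1$ on $B$. Consider a transition path $\omega=(x_0,\dots,x_k)$ from $A$ to $B$. Let $i$ be the first index with $h(x_i)\ge\frac12$, and let $j$ be the last index with $h(x_j)<\frac12$. Then $j\ge i-1$.

Let $U$ be the value of $D^*$ for the piece $(x_i,\dots,x_k)$. Let $V$ be its value for the reversed piece $(x_j,\dots,x_0)$. Since $\sigma$ is antisymmetric, the defect of $(x_0,\dots,x_{i-1})$ is a difference of two partial sums along the reversed piece. Therefore the total defect satisfies

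$$
|D(\omega)|\le 2V+\max|\sigma|+U .
$$

Reversal $\omega\mapsto\bar\omega$ is a bijection onto the transition paths from $B$ to $A$, and $\mathrm{wt}(\bar\omega)=e^{-D(\omega)}\mathrm{wt}(\omega)$. Hence

$$
\sum_\omega e^{-2V}\mathrm{wt}(\bar\omega)\le e^{\max|\sigma|}\sum_\omega e^{U}\mathrm{wt}(\omega). \tag{4}
$$

Normalize the weights of the paths $\omega$ to a probability law, and condition on $(x_0,\dots,x_i)$. By the Markov property, the remainder is the chain started at $x_i$, stopped at $\tau$ and conditioned on $W_\tau\in B$. That event has probability at least $\frac12$. So the conditional mean of $e^U-1$ is at most $2\varepsilon_1$, and the last sum in (4) is at most $(1+2\varepsilon_1)F_\mu(A,B)$.

Likewise, $x_j$ is the first point of $\bar\omega$ with $h<\frac12$. Under the normalized weights of the paths $\bar\omega$, the remainder is conditioned on an event of probability greater than $\frac12$. So the mean of $V$ is at most $2\varepsilon_1$. As $e^{-2V}\ge1-2V$, the left side of (4) is at least $(1-4\varepsilon_1)F_\mu(B,A)$. ∎

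## Appendix C Proofs for EFLD (Section 3)

In this appendix, $c$ and $C$ denote positive constants that depend only on $\nu,p,K$, and $\varepsilon_0$ is taken as small as needed. By (2), $\rho\le\sqrt{2\eta}$ is then small too. Since $\nu$ has bounded support, $\|\xi\|\le C$ and $0\preceq\nabla^2\psi\preceq CI$. Put

$$
\theta(x)=\nabla L(x)/\alpha,\qquad v(x)=\min\{\|\theta(x)\|,1\},\qquad a(x)=\rho\big(v(x)+\sqrt\eta\big),\qquad H=\lceil1/\eta\rceil .
$$

Note that $\rho^2\le\sqrt2\,a(x)$.

### C.1 The Defect of One Step

**Proof of Proposition 2.** The factor $e^\psi$ in $\mu$ cancels the normalizer of $q_\theta$. Up to a common constant, symmetry gives

$$
\mu(x)P(x,y)=\nu^{\otimes p}(\xi)\,e^{-\beta L(x)+\langle\xi,\theta(x)\rangle},\qquad \mu(y)P(y,x)=\nu^{\otimes p}(\xi)\,e^{-\beta L(y)-\langle\xi,\theta(y)\rangle}.
$$

Take the logarithm of the ratio and use $1/\alpha=\beta\rho/2$. ∎

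Let $\bar q_x$ be the law of the step from $x$, averaged over the mini-batch.

**Lemma 2.** *There is $\delta_b\le C\varepsilon\rho\sqrt\eta$ such that $e^{-\delta_b}\le\bar q_x/q_{\theta(x)}\le e^{\delta_b}$ for all $x$. Moreover, $|\sigma|\le C\varepsilon\rho$, and for a constant $C_1$,*

$$
\mathbb E_x\exp\big(\pm\sigma(x,W_1)/\varepsilon\big)\le e^{C_1a(x)} .
$$

*Proof.* Write the mini-batch parameter as $\theta+\zeta$, where $\theta=\theta(x)$. Then $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le K^2/(b\alpha^2)$, and

$$
\langle\xi-\nabla\psi(\theta),\zeta\rangle-C\|\zeta\|^2\le\log\frac{q_{\theta+\zeta}(\xi)}{q_\theta(\xi)}\le\langle\xi-\nabla\psi(\theta),\zeta\rangle .
$$

Jensen's inequality gives $\bar q_x/q_\theta\ge e^{-C/(b\alpha^2)}$. For the upper bound, we use the inequality of Hoeffding (1963): the mean $Y$ of $b$ draws from a list in $[-M,M]$, with or without replacement, satisfies $\mathbb Ee^{Y-\mathbb EY}\le e^{M^2/(2b)}$. Here $M=C/\alpha$. We can therefore take

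$$
\delta_b=C\eta\beta/b\le C\varepsilon\eta/\sqrt\beta\le C\varepsilon\rho\sqrt\eta,
$$

and $\delta_b=0$ for full batches.

Proposition 2, Taylor's theorem and $\beta\rho^2=2\eta$ now give

$$
\sigma(x,x-\rho\xi)=\frac{\eta\rho}6\nabla^3L(x)[\xi,\xi,\xi]+O(\eta\rho^2+\delta_b).
$$

Thus $|\sigma|\le C\varepsilon\rho$. The cubic term has mean zero under $q_0$ by symmetry, and $\mathrm{TV}(\bar q_x,q_0)\le C(v(x)+\delta_b)$. Hence $|\mathbb E_x\sigma|\le C\varepsilon a(x)$. Expanding the exponential to second order bounds its mean by $1+Ca(x)+C\rho^2$. ∎

### C.2 The Defect of a Descent

Let $\mathcal C=\{x\in\mathbb X:d(x)\le R/\sqrt\beta\}$, where $R\ge2K$ is a constant fixed in the next proof. Let $\tau$ be the hitting time of $\mathcal C$, and put $\Lambda_T=\sum_{t<T}a(W_t)$.

**Lemma 3.** *For every $x$, $\mathbb E_x\Lambda_\tau\le C$.*

*Proof.* Let $m=\nabla\psi(\theta(x))$. The function $\psi_0'$ is odd and increasing, with $\psi_0''(0)>0$. So every product $m_j\partial_jL$ is nonnegative, and a coordinate that maximizes $|\partial_jL|$ also maximizes $|m_j|$. It follows that

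$$
\langle\nabla L,m\rangle\ge\|\nabla L\|\,\|m\|/p,\qquad \|m\|\ge c\,v(x). \tag{5}
$$

For each critical point $s$, put $u_s=L-L(s)$ and $d_s(w)^2=\sum_j\sin^2\pi(w_j-s_j)$. Then $d_s$ is comparable to the distance from $s$, $\|\nabla d_s\|\le C$, and $|u_s|\le Cd_s^2$. For $\lambda\in(0,1]$, define

$$
\phi_s=\frac{u_s}{(u_s^2+\lambda^4d_s^4)^{1/4}},\qquad \phi_s(s)=0,\qquad \Phi=\sum_s\phi_s .
$$

Since $|\phi_s|\le|u_s|^{1/2}$, we have $|\Phi|\le C$. Differentiating the formula gives

$$
\frac{\partial\phi_s}{\partial u_s}\ge\frac1{2(u_s^2+\lambda^4d_s^4)^{1/4}}\ge\frac c{d_s},\qquad \Big|\frac{\partial\phi_s}{\partial d_s}\Big|=\frac{|u_s|\lambda^4d_s^3}{(u_s^2+\lambda^4d_s^4)^{5/4}}\le\lambda,
$$

with $c$ independent of $\lambda$.

In $\langle\nabla\Phi,m\rangle$, all terms coming from the first derivative are nonnegative. By (5) and Assumption 1(b), the term of the nearest critical point is at least $c\|m\|$. The terms coming from the second derivative total at most $C\lambda\|m\|$ in absolute value. Fixing $\lambda$ small, we obtain $\langle\nabla\Phi,m\rangle\ge c\,v(x)$ away from critical points.

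As a function of $(u_s,d_s^2)$, $\phi_s$ is smooth away from the origin and homogeneous of degree $\frac12$. This pair has norm comparable to $d_s^2$, gradient $O(d_s)$ and Hessian $O(1)$. The chain rule gives $\|\nabla\Phi\|\le C$ and $\|\nabla^2\Phi\|\le C/d$.

Now let $x\notin\mathcal C$. Then $\|\theta(x)\|\ge(R/K)\sqrt{\eta/2}$, so $v(x)\ge\sqrt\eta$. Also $\rho/d(x)\le\sqrt{2\eta}/R\le2v(x)/R$. For large $R$, every step has length at most $d(x)/2$. Taylor's theorem and Lemma 2 yield

$$
\mathbb E_x\Phi(W_1)-\Phi(x)\le-c\rho v(x)+C\rho\delta_b+\frac{C\rho^2}{d(x)}\le-\rho v(x)\Big(c-C\varepsilon-\frac CR\Big).
$$

Fix $R$ large and take $\varepsilon_0$ small. The right side is then at most $-c\,a(x)$. Sum up to $\tau\wedge k$, use $|\Phi|\le C$, and let $k\to\infty$. ∎

**Lemma 4.** *For $T\in\{\tau,H\}$ and every $x$, $\mathbb E_xe^{D_T^*}\le1+C\varepsilon$.*

*Proof.* We first show that $\mathbb E_xe^{c\Lambda_T}\le C$. For $T=H$, this follows from $a\le\rho K/\alpha+\rho\sqrt\eta\le C\eta$.

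For $T=\tau$, we use Khas'minskii's argument. For small $c$, we have $e^{c\Lambda_\tau}\le\prod_{t<\tau}(1+2c\,a(W_t))$. Expand the product, and apply the Markov property and Lemma 3 to each factor in turn. The terms of degree $k$ have total mean at most $(2cC)^k$, which is summable for small $c$.

By Lemma 2, both processes $\exp(\pm D_t/\varepsilon-C_1\Lambda_t)$ are nonnegative supermartingales. Each exceeds $e^y$ at some time with probability at most $e^{-y}$. Hence

$$
\mathbb P_x\big(D_T^*>(1+C_1)\varepsilon y\big)\le2e^{-y}+\mathbb P_x(\Lambda_T>y)\le Ce^{-cy}.
$$

Integrating this tail proves the lemma for small $\varepsilon_0$. ∎

### C.3 Comparing Points of One Core

Fix a lift to $\mathbb R^p$ of $w_0$ and of each critical point. Assign to each $x\in\mathcal C$ a critical point $s$ and a lift $\tilde x$ with $\|\tilde x-s\|\le R/\sqrt\beta$. A *core* consists of the points that share both $s$ and the parity vector $(\tilde x-w_0)/\rho \bmod 2$. There are at most $K2^p$ cores.

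**Lemma 5.** *Consider a sequence of instances of Theorem 1 with the same $\nu,p,K$ and with $\varepsilon\to0$. In each instance, choose $f:\mathbb X\to[0,1]$ and two points $x,x'$ of one core. If $\mathbb E_xf(W_H)\to0$, then $\mathbb E_{x'}f(W_H)\to0$.*

*Proof.* Since $H\delta_b\le C$, the mini-batch and full-batch laws of $H$ steps are within constant factors of each other. So we may assume full batches. Lift the chain to $\mathbb R^p$. Let $\mathbb P_x$ be its law over $H$ steps, and let $\mathbb Q_x$ be the law of the free walk with steps drawn from $q_0$.

We have $\|\theta(w)\|\le K\|w-s\|/\alpha$ and $\|\nabla\psi(\theta)\|\le C\|\theta\|$. Under either law, therefore,

$$
\mathbb E\|W_{t+1}-s\|^2\le(1+C\eta)\,\mathbb E\|W_t-s\|^2+C\rho^2 .
$$

For $t\le H$, this gives $\mathbb E\|W_t-s\|^2\le C/\beta$, and hence $\mathbb E\|\theta(W_t)\|^2\le C\eta$. Both KL divergences between $q_\theta$ and $q_0$ are at most $C\|\theta\|^2$. By the chain rule, both KL divergences between $\mathbb P_x$ and $\mathbb Q_x$ are at most $C$. The same holds at $x'$.

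If $\mathrm{KL}(P\|Q)\le C$, the variational formula gives $y\,\mathbb E_Pf\le C+\log(1+e^y\,\mathbb E_Qf)$ for all $y>0$. So $\mathbb E_Qf\to0$ implies $\mathbb E_Pf\to0$. It remains to prove the lemma for the free walks.

The lattice span of $\nu$ is one or two, because its support is symmetric with greatest common divisor one. The vector $(\tilde x-\tilde x')/\rho$ lies in $2\mathbb Z^p$ and has length $O(\sqrt H)$. So the two endpoints lie on the same lattice coset.

Apply the local limit theorem (Gnedenko and Kolmogorov, 1954) in each coordinate: uniformly on the coset, $\sqrt H$ times a point mass of the sum equals the span times the limiting Gaussian density, up to $o(1)$. As $H\to\infty$, for each fixed $M$ the two endpoint laws have ratio bounded by a constant $C(M)$ within distance $M\rho\sqrt H$ of $\tilde x'$. By Chebyshev's inequality, $\mathbb Q_{x'}$ gives the complement of that ball mass at most $C/M^2$. Letting $M\to\infty$ proves the claim. ∎

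### C.4 Proof of Theorem 1

**The pointwise bound.** Let $\Omega=1-\min r/\max r$. We claim that $\Omega\le C\varepsilon$ for small $\varepsilon$. Since $\min r\le1\le\max r$, this gives the first assertion.

If the claim fails, there is a sequence of instances with $\varepsilon\to0$ and $\Omega/\varepsilon\to\infty$. Put

$$
f=\frac{1-r/\max r}{\Omega},
$$

so that $\min f=0$ and $\max f=1$. Proposition 1 and Lemma 4 give

$$
\max_x|f(x)-\mathbb E_xf(W_T)|\le C\varepsilon/\Omega\to0\qquad\text{for }T\in\{\tau,H\}. \tag{6}
$$

Pass to a subsequence along which the number of cores is constant and the minimum of $f$ on each core converges. Let $A$ be the union of the cores where the limit is zero, and let $B=\mathcal C\setminus A$. We have three facts.

- The set $A$ is nonempty, by (6) with $T=\tau$ at a zero of $f$.
- We have $\max_Af\to0$, by (6) with $T=H$ and Lemma 5.
- The set $B$ is nonempty, since otherwise (6) with $T=\tau$ would give $\max f\to0$.

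Eventually $f\ge c_*$ on $B$, for some $c_*>0$. By Lemmas 1, 2 and 4,

$$
\begin{aligned}
(1-\Omega\max_Af)\,F_\mu(A,B)&\le\frac{F_\pi(A,B)}{\max r}=\frac{F_\pi(B,A)}{\max r}\\
&\le(1-\Omega c_*)\,F_\mu(B,A)\le(1-\Omega c_*)(1+C\varepsilon)\,F_\mu(A,B).
\end{aligned}
$$

Dividing by $F_\mu(A,B)$ gives $\Omega(c_*-o(1))\le C\varepsilon$, a contradiction.

**The other two bounds.** Let $E=\beta(L-\min L)$, and let $w^*$ be a global minimizer. Smoothness gives $\|\nabla L\|^2\le2K(L-\min L)$. Hence

$$
0\le\psi(\nabla L/\alpha)\le C\eta E,\qquad c\beta\,d(w)^2\le E(w)\le C\beta\operatorname{dist}(w,w^*)^2 .
$$

Since $\rho\sqrt\beta=\sqrt{2\eta}$, summing over the grid yields $\sum_{\mathbb X}e^{-E/2}\le C\eta^{-p/2}$ and $\sum_{\mathbb X}e^{-E}\ge c\eta^{-p/2}$. Thus $\mathbb E_{\gamma_\beta}e^{E/2}\le C$. For small $\eta$, it follows that

$$
\mathrm{TV}(\mu,\gamma_\beta)\le\mathbb E_{\gamma_\beta}[e^{C\eta E}-1]\le C\eta,\qquad \mathbb E_\mu E\le\mathbb E_{\gamma_\beta}[Ee^{C\eta E}]\le C .
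$$

The pointwise bound transfers both estimates to $\pi$. ∎

## Appendix D Proofs for the Counterexamples (Section 4)

### D.1 Proofs of Theorem 2 and Corollary 1

Constants in this subsection may depend on the quantizer and the loss, but not on $\rho$. Put

$$
M(g,k)=\mathbb E_{Q_g}\int_0^{-\xi}e^{ky}\,dy,
$$

which equals $(\mathbb E_{Q_g}e^{-k\xi}-1)/k$ for $k\ne0$. This function is continuous, and strictly increasing in $k$ from $-\infty$ to $\infty$. Its zero is $\kappa(g)$, where we set $\kappa(0)=0$. So $\kappa$ is continuous and has the sign of $g$.

**The loss.** Choose $g_+>0>g_-$ such that the positive numbers $\beta_\pm=\kappa(g_\pm)/g_\pm$ differ. Reflecting the circle if necessary, assume $\beta_+<\beta_-$, and fix $\lambda\in(\beta_+/\beta_-,1)$. Starting from $L(0)=0$, let $L$

- rise by $h$ with slope $g_+$;
- fall by $\lambda h$ with slope $g_-$, reaching a point $x_1$;
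- rise by $2h$ with slope $g_+$, reaching a point $x_2$;
- fall back to zero with slope $g_-$.

Choose $h$ so that the total length is one. Put $V(w)=\int_0^w\kappa(L')$ and $V_*=\max_{[0,x_1]}V$. Then $V(x_1)=(\beta_+-\lambda\beta_-)h<0$ and $V(x_2)-V(x_1)=2V_*>0$.

Round the corners over short intervals, so that $L$ is smooth and Morse, with slopes in $[g_-,g_+]$ and unique global minimizer $0$. For some $\delta>0$, we still have

$$
V(x_1)\le-5\delta,\qquad V(x_2)-V(x_1)\ge V_*+5\delta .
$$

**A stationarity identity.** Call $U:\mathbb R\to\mathbb R$ *admissible* if $U'$ is bounded and Lipschitz and $U(w)\le C-c|w|$. Let $Z_U=\int_{\mathbb R}e^{U/\rho}$. Let $W\sim\pi$ be represented in $[0,1)$, and let $J=\mathbb E[-\rho\xi]$ be the mean displacement from $W$.

A primitive of $\sum_{j\in\mathbb Z}e^{U(w+j)/\rho}$ is the sum of $Z_Uw$ and a periodic function. By stationarity, its mean increment over one step is $Z_UJ$. Computing that increment with a Taylor expansion of $U$ gives

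$$
Z_UJ=\rho\sum_{j\in\mathbb Z}\mathbb E\Big[e^{U(W+j)/\rho}\Big(M\big(L'(W),U'(W+j)\big)+O(\rho)\Big)\Big], \tag{7}
$$

where the error is uniform.

**Bounding the mean displacement.** Choose an admissible $U_1$ such that

$$
U_1'\le\kappa(L')-c\ \text{ on }[x_1,\infty),\qquad U_1\le\delta\ \text{ on }(-\infty,x_1],\qquad U_1(x_2)\ge V_*+4\delta .
$$

To construct it, set $U_1(x_1)=0$, follow $V$ on $[x_1,x_2]$ with a slightly smaller slope, and attach steep linear tails. For small $\rho$, the terms of (7) with $W+j\ge x_1$ are negative. The others total at most $C\rho e^{\delta/\rho}$. Since $Z_{U_1}\ge c\rho e^{U_1(x_2)/\rho}$, we obtain $J\le Ce^{-(V_*+3\delta)/\rho}$.

**Bounding the mass near zero.** Now follow $V$ on $[0,x_1]$ with a slightly larger slope. This gives an admissible $U_2$ with $U_2(0)=0$ and

$$
U_2'\ge\kappa(L')+c\ \text{ on }(-\infty,x_1],\qquad U_2\le-4\delta\ \text{ on }[x_1,\infty),\qquad U_2\le V_*+\delta\ \text{ on }\mathbb R .
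$$

The left side of (7) is then at most $Ce^{-2\delta/\rho}$. The terms with $W+j\le x_1$ are positive, and the others total at least $-C\rho e^{-4\delta/\rho}$. Let $A$ be a small neighborhood of $0$ on which $U_2\ge-\delta$. Then

$$
c\rho e^{-\delta/\rho}\,\pi(A)\le Ce^{-2\delta/\rho},
$$

which proves Theorem 2. ∎

**Proof of Corollary 1.** Sufficiency in both parts follows from Theorem 1. For necessity, Theorem 2 forces $\kappa(g)$ to be a positive multiple of $g$.

In (a), write $\kappa=k\theta$, where $\theta=g/\alpha$ and $k>0$. The equation for $\kappa$ becomes $\psi_0((1-k)\theta)=\psi_0(\theta)$ for all $\theta$. Differentiating twice at zero gives $k=2$. So $\psi_0$ is even, and $\nu$ is symmetric.

In (b), $\kappa(g)=\log(Q_g(1)/Q_g(-1))$, which is a positive multiple of $g$ only for the logistic rule. ∎

### D.2 Proof of Theorem 3

Write $L=L_u$, lifted to $\mathbb R$. This function is even. Its critical points in $[0,1)$ are $0,s,\frac12,1-s$, where $s$ and $1-s$ are maxima. Let $G(x)=x-\eta L'(x)$, which is increasing for small $\eta$. The transition density is proportional to $e^{-\beta I(x,y)}$, where

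$$
I(x,y)=\frac{(y-G(x))^2}{4\eta}.
$$

Define the even periodic function

$$
U(x)=L(x)-\frac\eta4L'(x)^2+\frac{\eta^2}{12}\int_0^xL'''(L')^2 .
$$

**Step 1: $U$ is an effective potential.** We claim that, for an absolute constant $C_2>0$ and all $x,y\in\mathbb R$,

$$
\mathcal R:=I(x,y)-I(y,x)-\big(U(y)-U(x)\big)\quad\text{satisfies}\quad|\mathcal R|\le\tfrac12I(y,x)+C_2\eta^3I(x,y). \tag{8}
$$

Put $h=y-x$, $g=L'(y)$ and $\Sigma=I(x,y)+I(y,x)$. Expanding the squares gives

$$
\mathcal R=\frac h2\big(L'(x)+L'(y)\big)-\big(L(y)-L(x)\big)-\frac{\eta^2}{12}\int_x^yL'''(L')^2 .
$$

If $|h|>2K\eta$, then $I(y,x)\ge h^2/(16\eta)$ and $|\mathcal R|\le Ch^2$. So (8) holds for small $\eta$.

If $|h|\le2K\eta$, Taylor's theorem gives

$$
\mathcal R=\tfrac1{12}L'''(y)\,h\,(h+\eta g)(h-\eta g)+O(\eta^2h^2).
$$

The identity $(y-G(x))-(x-G(y))=2h+O(\eta|h|)$ shows that $h^2\le C\eta\Sigma$. Also $|h+\eta g|\le C\eta$ and $|h-\eta g|=2\sqrt{\eta I(y,x)}$. Therefore

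$$
|\mathcal R|\le C\eta^2\sqrt{\Sigma\,I(y,x)}+C\eta^3\Sigma\le\tfrac14I(y,x)+C\eta^3\Sigma,
$$

which implies (8).

Two consequences of (8) are

$$
U(y)-U(x)\le(1+C_2\eta^3)\,I(x,y), \tag{9}
$$

$$
(1-C_2\eta^3)\,I(G(y),y)\le U(y)-U(G(y)). \tag{10}
$$

An increasing map has no orbits of period two. So (10) also shows that $U(G(y))<U(y)$ unless $y$ is critical.

**Step 2: the barriers differ.** Put $\Delta_0=U(s)-U(0)$ and $\Delta_1=U(s)-U(\frac12)$. Integration by parts gives

$$
\Delta_1-\Delta_0=-2u+\frac{\eta^2}6\int_0^{1/2}L'(L'')^2 .
$$

At $u=0$, the substitution $z=\cos2\pi w$ evaluates the integral as

$$
-(2\pi)^4\int_{-1}^1\Big(\frac12-2z-\frac32z^2\Big)\Big(\frac92z^3+4z^2-\frac72z-2\Big)^2dz=(2\pi)^4\,\frac{184}{105}.
$$

By continuity in $u$, we get $\Delta_1-\Delta_0\ge4\eta^2$ for small $\eta$ and $u\le\eta^2$. Put $\vartheta=1/(1+2C_2\eta^3)$. For small $\eta$,

$$
\vartheta\Delta_1-\frac{\Delta_0}{1-C_2\eta^3}\ge3\eta^2 . \tag{11}
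$$

From now on $\eta$ and $u$ are fixed. Let $A=[-\delta,\delta]$ and $B=[\frac12-\delta,\frac12+\delta]$. We write $o_\delta(1)$ for terms that vanish as $\delta\to0$ and do not depend on $\beta$.

**Step 3: passages from $A$ to $B$.** The orbit $y_j=G^j(s-\delta)$ tends to $0$. From any $x\in A$, consider the following path.

1. Jump to a point $y_j\in A$, at cost $O(\delta^2/\eta)$.
2. Follow $y_j,y_{j-1},\dots,y_0$, at a cost bounded by (10).
3. Jump to $s+\delta$, at cost $O(\delta^2/\eta)$.
4. Iterate $G$ until the interior of $B$ is reached, at no cost.

The number $k$ of steps does not depend on $x$ or $\beta$. Integrating the transition density over a thin tube around this path gives, for large $\beta$,

$$
p_0:=\inf_{x\in A}\mathbb P_x(W_k\in B)\ge\exp\Big(-\beta\Big[\frac{\Delta_0}{1-C_2\eta^3}+o_\delta(1)\Big]\Big).
$$

**Step 4: passages from $B$ to $A$.** Let $\tilde U$ equal $U$ on $[s,1-s]$, and equal $U(s)=U(1-s)$ elsewhere on $\mathbb R$. If $x$ lies in this interval, so does $G(x)$. Projecting $y$ onto the interval then does not increase $I(x,y)$. Hence (9) holds for $\tilde U$ at such $x$, and

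$$
\vartheta\big(\tilde U(y)-\tilde U(x)\big)-I(x,y)\le-\vartheta C_2\eta^3I(x,y).
$$

It follows that $\mathbb E_xe^{\beta\vartheta(\tilde U(W_1)-\tilde U(x))}\le C_\eta$, a constant independent of $\beta$.

For non-critical $x$, the left side of the last display is strictly negative even at $y=G(x)$. By compactness, for large $\beta$ the expectation is therefore at most one for all $x\in[s+\delta,1-s-\delta]\setminus B$.

Start the chain in $B$. After the first step, $e^{\beta\vartheta\tilde U(W_t)}$ is a supermartingale until the chain returns to $B$ or leaves $[s+\delta,1-s-\delta]$. The chain must leave that interval to reach $A$, and outside it $\tilde U\ge U(s)-o_\delta(1)$. Optional stopping gives

$$
p_1:=\sup_{x\in B}\mathbb P_x(\text{reach }A\text{ before returning to }B)\le C_\eta\,e^{-\beta[\vartheta\Delta_1-o_\delta(1)]} .
$$

**Step 5: balancing passages.** Passages from $A$ to $B$ and from $B$ to $A$ alternate, so their stationary rates agree. The first rate is at least $\pi(A)p_0/k$, because a window of $k$ steps that starts in $A$ and ends in $B$ contains such a passage. The second rate is at most $p_1$. Thus $\pi(A)\le kp_1/p_0$. By (11), taking $\delta$ small and then $\beta$ large gives $\pi(A)\le e^{-\beta\eta^2}$. ∎
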